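\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\def\E{\mathbb E}
\def\Pn{\mathbb P_n}
\def\Qm{\mathbb Q_m}
\def\bbR{\mathbb R}
\def\dif{\mathrm d}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\Avar{\mathrm{Avar}}
\def\diag{\mathrm{diag}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large On the efficiency gain of semi-supervised estimation under label shift}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Consider estimating a logistic regression from a labeled sample and an unlabeled sample whose class proportions may differ. Maximum likelihood in the exponential tilt mixture (ETM) model is known to be no less efficient than supervised estimation. Tian, Zhang and Tan (2023) asked whether the gain grows with the difference between the proportions, and whether it survives model misspecification. We address both questions. We express the gain as a weighted least squares residual and show that it increases, as a matrix, when the unlabeled proportion moves away from the labeled one. The increase is strict for continuous predictors. We also find the largest possible relative efficiency in closed form. When the unlabeled proportion is known, monotonicity and the same sharp bound hold for the slopes, but monotonicity can fail for the intercept. Finally, we construct an estimator which is no less efficient than supervised estimation without the tilt assumption, and we bound its loss relative to maximum likelihood when that assumption holds.

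\section{Introduction}
In semi-supervised learning, a sample of predictors $x$ with responses $y$ is supplemented by a sample of predictors alone. The second sample is usually the cheaper and larger one, and it is often collected under a different design. For a binary response, a common description of the difference is label shift: the distribution of $x$ within each class is shared, but the class proportions are not. A case-control study supplemented by population records is an example. How much do the unlabeled data then tell us about the regression of $y$ on $x$? How does the answer depend on the size of the shift, and on the regression model being correct?

Under a logistic regression, label shift leads to the exponential tilt mixture (ETM) model \citep{anderson,qin,tan09}. \citet{zhang} showed that its maximum likelihood estimator (MLE) is asymptotically no less efficient than supervised logistic regression under outcome-stratified sampling. \citet{tian} extended the inequality to random sampling. They also proved that it is an equality when the two proportions coincide, apart from a gain in the intercept if the proportions are known. \citet{quan} established semiparametric efficiency of the MLE for bounded predictors, a compact parameter space and comparable sample sizes, and remarked that asymptotic normality persists for a much larger unlabeled sample. The simulations of \citet{tian} and \citet{quan} both show larger gains for larger shifts. However, the results just described do not say that the gain is positive, order the gains at two shifts, or limit their size. \citet{tian} pose monotonicity of the gain and extension to misspecified models as open problems.

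In this article, we take up both problems. As in \citet{tian}, cases M2 and M3 refer to random sampling (RS) and outcome-stratified sampling (OSS) with the unlabeled proportion unknown, and case M4 to OSS with that proportion known. Their case M1 allows no shift and is not needed here. Our findings are threefold.
\begin{itemize}
\item In cases M2 and M3, the gain increases with the shift on either side of equal proportions, and the relative efficiency has a sharp upper bound $\Gamma$ depending only on the proportions and the ratio of sample sizes (Section~\ref{sec:unknown}). The results cover the global MLE, require only second moments, and allow the unlabeled sample to be of larger order than the labeled one.
\item In case M4, the gain for the slopes is always strictly increasing and obeys the same sharp bound. The gain for the intercept can fall to zero as the shift grows (Section~\ref{sec:known}).
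\item A closed-form correction of the supervised estimator is asymptotically no less efficient than that estimator under label shift alone. If the ETM model holds, it retains at least a fraction $1/\Gamma$ of the variance reduction of the MLE, and is optimal among estimators which are regular without the tilt assumption (Section~\ref{sec:mis}).
\end{itemize}
Table~\ref{tab:summary} sets these results beside the earlier ones.

\begin{table}[t]
\caption{Comparisons with supervised estimation under unequal class proportions}\label{tab:summary}
\centering\small
\begin{tabular}{lll}\toprule
Setting & \citet{tian} & This article\\ \midrule
M2, M3 & gain $\succeq0$ & gain increasing; strictly so for continuous $x$; sharp bound\\
M4, slopes & gain $\succeq0$ & gain strictly increasing; same sharp bound\\
M4, intercept & gain $\ge0$ & gain not monotone in general\\
Misspecified tilt & open & gain $\succeq0$ for a corrected estimator\\ \bottomrule
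\end{tabular}
\end{table}

We write $U_1\preceq U_2$ or $U_1\prec U_2$ if $U_2-U_1$ is non-negative or positive definite, and $|\cdot|$ for the Euclidean norm. With $n$ the labeled sample size, $\Avar(\hat\theta)$ is the variance matrix of the centered normal limit of $\sqrt n(\hat\theta-\theta^*)$. Unlike in \citet{tian}, it is not divided by $n$.

\section{Exponential tilt mixture model and logistic regression}
Let $G_0$ and $G_1$ be the distributions of $x\in\bbR^d$ given $y=0$ and $y=1$. They are common to a labeled population $P_\ell$ and an unlabeled population $P_u$, with true class proportions
\[
p=P_\ell(y=1),\qquad q=P_u(y=1).
\]
Expectations under $P_\ell,P_u,G_0,G_1$ are denoted by $\E,\E_u,\E_0,\E_1$. The labeled data $(x_i,y_i)$, $i\le n$, contain $n_j$ observations from class $j$. In the RS setup they are a random sample from $P_\ell$. In the OSS setup they are independent samples from $G_0$ and $G_1$, with $n_1/n=p$ fixed. The unlabeled data $x_{n+1},\ldots,x_{n+m}$ are an independent sample from $G_u=(1-q)G_0+qG_1$. Averages over the two datasets are denoted by $\Pn$ and $\Qm$.

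With $z=(1,x^\T)^\T$ and $\beta=(\beta_0,\beta_1^\T)^\T$, the ETM model adds the tilt assumption
\begin{equation}\label{eq:tilt}
\dif G_1=\exp(z^\T\beta^*)\,\dif G_0 .
\end{equation}
Equivalently, $P_\ell(y=1\mid x)=\pi_{\theta^*}(x)$, where $\pi_\theta=\{1+\exp(-z^\T\theta)\}^{-1}$, $\theta_1^*=\beta_1^*$ and $\theta_0^*=\beta_0^*+\log\{p/(1-p)\}$. The supervised estimator $\tilde\theta$ maximizes $\Pn l_\theta$, where $l_\theta=yz^\T\theta-\log\{1+\exp(z^\T\theta)\}$. Estimators of $\theta$ and $\beta$ are always related by $\theta_1=\beta_1$ and $\theta_0=\beta_0+\log(n_1/n_0)$.

\begin{asm}\label{a1}
$0<p,q<1$, $\E|x|^2<\infty$, $\E(zz^\T)\succ0$ and $\theta_1^*\ne0$. As $n\to\infty$, $\epsilon_n=n/m\to\epsilon\in[0,\infty)$.
\end{asm}

Assumption~\ref{a1} is in force throughout. The condition $\theta_1^*\neq 0$ makes $q$ identifiable. The next assumption is used only where stated.

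\begin{asm}\label{a2}
The distribution of $x$ under $P_\ell$ has a nonzero absolutely continuous part.
\end{asm}

Write $\pi=\pi_{\theta^*}$ and
\[
V=\pi(1-\pi),\qquad b=(1-\pi,\pi)^\T,\qquad S=(y-\pi)z,\qquad J=\E(Vzz^\T).
\]
The shift is described by
\[
\omega_0=\frac{1-q}{1-p},\qquad \omega_1=\frac qp,\qquad \delta=\omega_1-\omega_0=\frac{q-p}{p(1-p)},\qquad w=\omega_0(1-\pi)+\omega_1\pi .
\]
Thus $\dif P_u=\omega_y\,\dif P_\ell$. Under \eqref{eq:tilt}, $\E_uh=\E(wh)$ for functions $h$ of $x$.

\section{Unknown class proportion in the unlabeled data}\label{sec:unknown}
\subsection{Asymptotic variance}
In cases M2 and M3, the MLE $\hat\beta$ is obtained by maximizing
\begin{equation}\label{eq:lik}
\sum_{i\le n}y_iz_i^\T\beta+\sum_{i>n}\log\{1-\rho+\rho\exp(z_i^\T\beta)\}+\sum_{i=1}^{n+m}\log g_i
\end{equation}
over $\beta\in\bbR^{d+1}$, $\rho\in[0,1]$ and $g_i>0$, subject to $\sum g_i=\sum g_i\exp(z_i^\T\beta)=1$. For $a=(a_0,a_1)\in[0,\infty)^2\setminus\{0\}$, let $w_{\theta,a}=a_0(1-\pi_\theta)+a_1\pi_\theta$ and
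\[
L_n(\theta,a)=\Pn l_\theta-\Pn\log(\epsilon_n+w_{\theta,a})-\Qm\psi(\epsilon_n,w_{\theta,a}),\qquad
\psi(\epsilon,t)=\int_0^1\frac{\dif s}{t+s\epsilon}.
\]

\begin{lem}\label{lem:lik}
If $0<n_1<n$, then $\hat\theta$ is an MLE of $\theta$ if and only if $(\hat\theta,\hat a)$ maximizes $L_n$ for some $\hat a$.
\end{lem}

Lemma~\ref{lem:lik} is a variant of Proposition~1 in \citet{zhang}. Following the idea of \citet{prentice}, it treats the sampling fractions as free parameters. The objective then splits into the supervised log-likelihood and a binary regression of dataset membership on $x$, so that the gain can be read from the second part.

For a function $k(x)$ bounded away from $0$ and $\infty$, define the symmetric matrix $R(k)$ by
\begin{equation}\label{eq:R}
v^\T R(k)v=\min_{c\in\bbR^2}\E\left\{\frac{(Vz^\T v-c^\T b)^2}{k}\right\},\qquad v\in\bbR^{d+1}.
\end{equation}
Let
\[
\Delta=\delta^2R\{w(\epsilon+w)\},\qquad D=\frac{\diag(1,0,\ldots,0)}{p(1-p)}.
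\]

\begin{pro}\label{pro:var}
Suppose that the ETM model holds. In either setup, a global maximizer of \eqref{eq:lik} exists with probability tending to one. For any choice of it, $\hat\beta$ is asymptotically normal, and
\[
\Avar(\hat\beta)=(J+\Delta)^{-1}-D,\qquad \Avar(\tilde\beta)=J^{-1}-D .
\]
The same formulas hold for $\hat\theta$ and $\tilde\theta$ in the OSS setup. In the RS setup they hold for $\hat\theta$ and $\tilde\theta$ with $D$ removed, and $(J+\Delta)^{-1}$ is a lower bound on the asymptotic variance of every regular estimator of $\theta$.
\end{pro}

Normality and efficiency of the MLE are known under stronger conditions, as noted in the Introduction. The main use of Proposition~\ref{pro:var} is the form of $\Delta$: the numerator in \eqref{eq:R} does not involve $q$.

\subsection{Dependence on the class proportions}
We hold $(G_0,G_1,p,\epsilon)$ fixed and write $\Delta=\Delta(q)$. For $0<s<1$, let
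\[
q_s=p+s(q-p),\qquad \lambda_s=\frac{s\bar\omega}{s\bar\omega+1-s}<1,
\]
where $\bar\omega=\max(\omega_0,\omega_1)$ is evaluated at $q$.

\begin{pro}\label{pro:mono}
Suppose that the ETM model holds and $q\ne p$.

(i) For $0<s<1$, $\Delta(q_s)\preceq\lambda_s^2\Delta(q)$.

(ii) The rank of $\Delta(q)$ is at least $d-1$, and $\Delta(q)=0$ if and only if $x$ takes only two values. Under Assumption~\ref{a2}, $\Delta(q)\succ0$.

Consequently, in cases M2 and M3,
\[
\Avar(\hat\beta)\big|_{q}\preceq\Avar(\hat\beta)\big|_{q_s}\preceq\Avar(\hat\beta)\big|_{p}=\Avar(\tilde\beta),
\]
and both inequalities hold with $\prec$ under Assumption~\ref{a2}. The same is true for $\theta$.
\end{pro}

Proposition~\ref{pro:mono} answers the monotonicity question of \citet{tian}, simultaneously for all linear combinations of the coefficients. The two sides of $p$ are treated separately because $w=1+\delta(\pi-p)$ is not even in $\delta$.

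Next, we determine how large the gain can be. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\left\{\frac{\epsilon+\omega_0+\omega_1}{\sqrt{(\epsilon+\omega_0)(\epsilon+\omega_1)}+\sqrt{\omega_0\omega_1}}\right\}^2 .
\end{equation}

\begin{pro}\label{pro:bound}
Under the ETM model, $\Delta\preceq(\Gamma-1)J$. Hence $\Avar(\tilde\theta)\preceq\Gamma\,\Avar(\hat\theta)$ in case M2, and $\Avar(\tilde\beta_1)\preceq\Gamma\,\Avar(\hat\beta_1)$ in cases M2 and M3. For every $(p,q,\epsilon)$, there is an ETM model with $d=2$ in which the variance ratio for one slope equals $\Gamma$.
\end{pro}

By \eqref{eq:R}, $\Delta$ is largest at $\epsilon=0$. There $\Gamma=(1+o)^2/(4o)$, where $o=\omega_1/\omega_0$ is the odds ratio between the two class proportions. If $o=2$, then even unlimited unlabeled data reduce the variance of a slope by at most one ninth. Halving it requires $\max(o,1/o)\ge3+2\sqrt2$.

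\section{Known class proportion in the unlabeled data}\label{sec:known}
In case M4, $\rho$ is fixed at $q$ in \eqref{eq:lik}, giving an estimator $\hat\beta_{\rm M4}$. In this section $\epsilon>0$. Let $\tau=1/\epsilon$, $\alpha=(p+\tau q)/(1+\tau)$, $r=\exp(z^\T\beta^*)$ and $r_\rho=1-\rho+\rho r$. For a fixed ratio $n/m$ and under their regularity conditions, \citet[Proposition~7 and Lemma~S10]{tian} show that $\Avar(\hat\beta_{\rm M4})=J_4^{-1}$, where
\begin{equation}\label{eq:J4}
J_4=(1+\tau)\left\{\alpha(1-\alpha)\int\frac{rzz^\T}{r_\alpha}\dif G_0+\frac{\mu\mu^\T}{\chi}\right\}-\tau q(1-q)\int\frac{rzz^\T}{r_q}\dif G_0,
\end{equation}
with $\mu=\int (rz/r_\alpha)\,\dif G_0$ and $\chi=\int\{(r-1)^2/r_\alpha\}\,\dif G_0$. Our result concerns this variance matrix. Define the gain in information for the slopes by
\[
\Delta_4(q)=\Avar(\hat\beta_{1,\rm M4})^{-1}-\Avar(\tilde\beta_1)^{-1}.
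\]

\begin{pro}\label{pro:known}
Suppose that the ETM model holds.

(i) For $q\ne p$ and $0<s<1$,
\[
0\prec\Delta_4(q_s)\preceq\lambda_s^2\Delta_4(q),\qquad \Avar(\tilde\beta_1)\preceq\Gamma\,\Avar(\hat\beta_{1,\rm M4}).
\]
The factor $\Gamma$ is attained in the same model as in Proposition~\ref{pro:bound}.

(ii) If $p=1/2$, and $G_0$ and $G_1$ are Bernoulli distributions with means $1/3$ and $2/3$, then
\[
\Avar(\tilde\beta_0)-\Avar(\hat\beta_{0,\rm M4})=\frac{4(3q-1)^2}{4\{q^2+(1-q)^2\}+\epsilon(1+q)(2-q)}.
\]
This is positive at $q=p$ and zero at $q=1/3$.
\end{pro}

Two remarks are in order. First, part (i) needs no continuity of $x$, and shows that knowing $q$ does not raise the best possible relative efficiency for the slopes. Second, the pointwise comparison behind Proposition~\ref{pro:mono} does not carry over, as part (ii) makes clear. The proof replaces the function $\pi(x)$ by a self-adjoint operator and makes the comparison on its spectrum.

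\section{Possibly misspecified exponential tilt model}\label{sec:mis}
\subsection{A corrected supervised estimator}
We now keep label shift but drop \eqref{eq:tilt}. The target $\theta^*$ is the solution, assumed to exist, of $\E\{(y-\pi_\theta)z\}=0$. It is the limit of $\tilde\theta$, and all notation, including Assumption~\ref{a1}, refers to this value.

The identity $\E_uh=\E(\omega_yh)$ remains valid and supplies control variates. Let
\[
\kappa=\omega_0(\epsilon+\omega_0)(1-\pi)+\omega_1(\epsilon+\omega_1)\pi,\qquad H=(z^\T,\ \pi/\kappa,\ Vz^\T/\kappa)^\T,
\]
and define the matrices
\begin{gather*}
\Omega=\E\{\omega_y(\epsilon+\omega_y)HH^\T\},\qquad C=\E(\omega_yHS^\T),\qquad K=\E\{H\,(1-y,\ y)\},\\
\Lambda=\Omega^{-1}-\Omega^{-1}K(K^\T\Omega^{-1}K)^{-1}K^\T\Omega^{-1}.
\end{gather*}
In the manner of \citet{lipton}, estimate $q$ by $\tilde q=\tilde\theta_1^\T(\Qm x-\bar x_0)/\tilde\theta_1^\T(\bar x_1-\bar x_0)$, where $\bar x_j$ is the labeled sample mean in class $j$. A tilde on $J,H,C,K$ or $\Lambda$ indicates that $(\theta^*,p,q,\epsilon,\E)$ is replaced by $(\tilde\theta,n_1/n,\tilde q,\epsilon_n,\Pn)$. Our estimator is
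\begin{equation}\label{eq:check}
\check\theta=\tilde\theta+\tilde J^{-1}\tilde C^\T\tilde\Lambda\,\Qm\tilde H .
\end{equation}
We set $\check\theta=\tilde\theta$ if $\tilde q\notin(0,1)$ or an inverse does not exist.

\begin{pro}\label{pro:safe}
Suppose that Assumption~\ref{a2} holds, with or without \eqref{eq:tilt}. In either setup, $\sqrt n(\check\theta-\theta^*)$ has a centered normal limit, and
\[
\Avar(\tilde\theta)-\Avar(\check\theta)=J^{-1}C^\T\Lambda CJ^{-1}\succeq0 .
\]
\end{pro}

Here Assumption~\ref{a2} serves only to make $\Omega$ invertible. Securing such an inequality by regression on control variates is a standard idea \citep[e.g.,][]{tan06}, and gains under misspecification without a shift were obtained by \citet{kawakita}. Efficient estimation under label shift alone is studied by \citet{lee} for parameters of the unlabeled population. What is specific to \eqref{eq:check} is the choice of $H$, which leads to the comparisons below.

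\subsection{Comparison with maximum likelihood}
Let $\Delta^\circ=\delta^2R(\kappa)$.

\begin{pro}\label{pro:price}
Suppose that the ETM model and Assumption~\ref{a2} hold in the RS setup, and $q\neq p$.

(i) $\Avar(\check\theta)=J^{-1}-J^{-1}\Delta^\circ J^{-1}$. This is a lower bound for every estimator which is regular in the model assuming only label shift. Moreover, $0\prec\Delta^\circ(q_s)\preceq\lambda_s^2\Delta^\circ(q)$ for $0<s<1$.

(ii) The loss relative to the MLE satisfies
\[
\Avar(\tilde\theta)-\Avar(\check\theta)\succeq\frac{\Avar(\tilde\theta)-\Avar(\hat\theta)}{\Gamma},\qquad
\Avar(\check\theta)\preceq\frac{(1+\Gamma)^2}{4\Gamma}\Avar(\hat\theta).
\]

(iii) Let $\epsilon>0$, $0\ne e\in\bbR^{d+1}$ and $t\in\bbR$. There is a function $\zeta$, with $\zeta/V$ bounded and $\E(\zeta z)=0$, with the following property. If $P_\ell(y=1\mid x)$ is changed to $\pi+\zeta/\sqrt n$, keeping $q$, label shift and the labeled distribution of $x$, then the limit law of $\sqrt n\,e^\T(\hat\theta-\theta^*)$ has mean $t$. The target $\theta^*$ and the limit laws of $\tilde\theta$ and $\check\theta$ are unchanged.
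\end{pro}

Part (iii) shows that the advantage of the MLE itself does not survive even local misspecification. Parts (i) and (ii) show that for moderate shifts little is lost by protecting against it. As $q\to p$, the gain of the MLE is of order $(q-p)^2$. Since $\Gamma=1+O\{(q-p)^2\}$, the loss from using $\check\theta$ instead is $O\{(q-p)^4\}$. To leading order, the gain is therefore available from label shift alone.

\section{Numerical illustration}
Table~\ref{tab:num} evaluates the two constants for $p=1/2$. The entries are computed from \eqref{eq:Gamma} and involve no simulation. The value $\epsilon=0.1$ is the ratio of sample sizes used by \citet{tian}. With that ratio and $q=0.75$, the relative efficiency of the MLE for any slope is below $1.30$, whatever the distribution of $x$. In the setting of Proposition~\ref{pro:price}, the variance of $\check\theta$ exceeds that of the MLE by less than $2\%$.

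\begin{table}[h]
\caption{Largest relative efficiency $\Gamma$ and bound on the cost of robustness}\label{tab:num}
\centering
\begin{tabular}{ccccc}\toprule
&\multicolumn{2}{c}{$\epsilon=0.1$}&\multicolumn{2}{c}{$\epsilon=0$}\\
$q$&$\Gamma$&$(1+\Gamma)^2/(4\Gamma)$&$\Gamma$&$(1+\Gamma)^2/(4\Gamma)$\\ \midrule
0.4 or 0.6&1.038&1.0003&1.042&1.0004\\
0.25 or 0.75&1.294&1.0167&1.333&1.0208\\
0.1 or 0.9&2.402&1.2046&2.778&1.2844\\ \bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The gain from unlabeled data in the ETM model grows with the shift in class proportions, except for the intercept when the unlabeled proportion is known. Its largest possible size is given by \eqref{eq:Gamma}, and for moderate shifts most of it can be kept without relying on the tilt assumption. Some questions remain. Case M4 is treated only for comparable sample sizes. At a fixed misspecified distribution, we prove that $\check\theta$ is no less efficient than $\tilde\theta$, but not that it is optimal or that its gain is monotone.

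\begin{thebibliography}{99}\small
\bibitem[Anderson(1979)]{anderson} Anderson, J.~A. (1979). Multivariate logistic compounds. \emph{Biometrika}, 66, 17--26.
\bibitem[H\'ajek(1970)]{hajek} H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete}, 14, 323--330.
\bibitem[Kawakita and Kanamori(2013)]{kawakita} Kawakita, M. and Kanamori, T. (2013). Semi-supervised learning with density-ratio estimation. \emph{Machine Learning}, 91, 189--209.
\bibitem[Lee et al.(2025)]{lee} Lee, S., Ma, Y. and Zhao, J. (2025). Doubly flexible estimation under label shift. \emph{J. Amer. Statist. Assoc.}, 120, 278--290.
\bibitem[Lipton et al.(2018)]{lipton} Lipton, Z., Wang, Y.-X. and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. \emph{International Conference on Machine Learning}.
\bibitem[Prentice and Pyke(1979)]{prentice} Prentice, R.~L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. \emph{Biometrika}, 66, 403--411.
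\bibitem[Qin(1999)]{qin} Qin, J. (1999). Empirical likelihood ratio based confidence intervals for mixture proportions. \emph{Ann. Statist.}, 27, 1368--1384.
\bibitem[Quan et al.(2024)]{quan} Quan, Z., Lin, Y., Chen, K. and Yu, W. (2024). Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.
\bibitem[Tan(2006)]{tan06} Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{J. Amer. Statist. Assoc.}, 101, 1619--1637.
\bibitem[Tan(2009)]{tan09} Tan, Z. (2009). A note on profile likelihood for exponential tilt mixture models. \emph{Biometrika}, 96, 229--236.
\bibitem[Tian et al.(2023)]{tian} Tian, Y., Zhang, X. and Tan, Z. (2023). On semi-supervised estimation using exponential tilt mixture models. arXiv:2311.08504.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
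\bibitem[Villani(2009)]{villani} Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\bibitem[Zhang and Tan(2020)]{zhang} Zhang, X. and Tan, Z. (2020). Semi-supervised logistic learning based on exponential tilt mixture models. \emph{Stat}, 9, e312. arXiv:1906.07882.
\end{thebibliography}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lem}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}
\begin{center}{\Large Supplementary Material}\end{center}

\section{Technical details for Section \ref{sec:unknown}}
\subsection{Preparation}
Let $\eta=z^\T\theta^*$ and $\omega=(\omega_0,\omega_1)$. In the OSS setup, limit theorems for $\Pn$ are applied within each class. Passing from $q$ to $q_s$ replaces $\delta$ by $s\delta$, and each of $t=\omega_0,\omega_1,w(x)$ by $t_s=st+1-s$. Also,
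\begin{equation}\label{eq:dV}
\delta^2V=(w-\omega_0)(\omega_1-w).
\end{equation}
We use four lemmas, which are proved at the end of this section.

\begin{lem}\label{S:scalar}
Let $q\ne p$, and let $t$ be in the closed interval between $\omega_0$ and $\omega_1$.

(i) $t_s\ge(s/\lambda_s)t$ and $\epsilon+t_s\ge(s/\lambda_s)(\epsilon+t)$.

(ii) $(t-\omega_0)(\omega_1-t)\le(\Gamma-1)t(\epsilon+t)$, with equality at an interior point $t^\dagger$.
\end{lem}

\begin{lem}\label{S:indep}
Under Assumption~\ref{a2}, if $f_0,f_1,f_2$ are affine in $x$ and $f_0+f_1\exp(\eta)+f_2\exp(2\eta)=0$ almost surely, then $f_0\equiv f_1\equiv f_2\equiv0$.
\end{lem}

\begin{lem}\label{S:cons}
Under the ETM model, $L_n$ has a maximizer with probability tending to one, and every sequence of maximizers converges in probability to $(\theta^*,\omega)$.
\end{lem}

An estimator is called regular in a model if its limit law, centered at the current target, is unchanged under contiguous alternatives at $t/\sqrt n$ along smooth one-parameter submodels.

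\begin{lem}\label{S:lower}
Suppose that the ETM model holds in the RS setup, and let $e\in\bbR^{d+1}$. Let $\phi(y,x)$ and $h(x)$ be bounded by a multiple of $|z|$, with $\E\phi=\E_uh=0$. Put $\sigma^2=\E\phi^2+\epsilon\E_uh^2$, and suppose that for some $c\in\bbR^2$,
\begin{equation}\label{eq:tangent}
\E(\omega_y\phi\mid x)+c^\T b=\epsilon wh,\qquad e^\T J^{-1}\E(S\phi)=\sigma^2 .
\end{equation}
Then an estimator of $e^\T\theta$ which is regular under label shift alone has asymptotic variance at least $\sigma^2$. If $\phi(1,x)-\phi(0,x)$ is affine, regularity in the ETM model suffices.
\end{lem}

\subsection{Proof of Lemma \ref{lem:lik}}
Add $n_0\log\gamma_0+n_1\log\gamma_1+m\log\gamma_2$ to \eqref{eq:lik}, where $\gamma$ is a free positive probability vector. The added term is maximized only at $\gamma=(n_0,n_1,m)/(n+m)$. The sum is the log-likelihood of a probability table with three rows and $i$th column
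\[
g_i\big(\gamma_0,\ \gamma_1\exp(z_i^\T\beta),\ \gamma_2\{1-\rho+\rho\exp(z_i^\T\beta)\}\big).
\]
Put $\theta_1=\beta_1$, $\theta_0=\beta_0+\log(\gamma_1/\gamma_0)$ and $a=\epsilon_n\gamma_2((1-\rho)/\gamma_0,\rho/\gamma_1)$. If $\nu_i$ is the column sum, the column equals
\[
\nu_i\,\frac{(1-\pi_\theta,\ \pi_\theta,\ w_{\theta,a}/\epsilon_n)}{1+w_{\theta,a}/\epsilon_n}\bigg|_{x=x_i}.
\]
Conversely, take any $(\theta,a)$ and any positive probability vector $\nu$. Let $\gamma$ be the row sums of the resulting table and $g$ its normalized first row. Set $\rho=a_1\gamma_1/(\epsilon_n\gamma_2)$, and recover $\beta$ from $\theta$. Since $\epsilon_n\gamma_2=a_0\gamma_0+a_1\gamma_1$, this inverts the map, and the constraints in \eqref{eq:lik} hold. In the new parameters the log-likelihood is $\sum\log\nu_i+n\log\epsilon_n+nL_n(\theta,a)$, because $n\psi(\epsilon_n,t)=m\log(1+\epsilon_n/t)$. Maximizing in the two parametrizations gives the result.

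\subsection{Proof of Proposition \ref{pro:var}}
Let $k=w(\epsilon+w)$. The gradient of $w_{\theta,a}$ at $(\theta^*,\omega)$ is $\dot w=(\delta Vz^\T,b^\T)^\T$. As $\partial\psi(\epsilon,t)/\partial t=-1/\{t(\epsilon+t)\}$,
\[
\nabla L_n(\theta^*,\omega)=\Pn\left\{\binom S0-\frac{\dot w}{\epsilon_n+w}\right\}+\Qm\frac{\dot w}{w(\epsilon_n+w)} .
\]
This has mean zero for every value of $\epsilon_n$. Replacing $\epsilon_n$ by $\epsilon$ therefore changes it by a term with mean zero and variance $o(1/n)$. Near $(\theta^*,\omega,\epsilon)$, $w_{\theta,a}$ is bounded away from zero, so the second derivatives of the summands are continuous and bounded by a multiple of $|z|^2$. By the uniform law of large numbers, the negative Hessian converges, uniformly on shrinking neighborhoods, to
\[
\mathcal I=\begin{pmatrix}J&0\\0&0\end{pmatrix}+\E(\dot w\dot w^\T/k).
\]
The terms involving second derivatives of $w_{\theta,a}$ cancel because $\E_uh=\E(wh)$. Since $\pi$ is not constant, the lower right block of $\mathcal I$ is positive definite. Its Schur complement is $J+\Delta\succ0$ by \eqref{eq:R}.

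Fix $e=(e_0,\ldots,e_d)^\T$ and define $(v,c)$ by $\mathcal I\binom vc=\binom e0$, so that $v=(J+\Delta)^{-1}e$. Lemma~\ref{S:cons} and a Taylor expansion give
\begin{equation}\label{eq:exp}
e^\T(\hat\theta-\theta^*)=\Pn\phi+\Qm h+o_p(n^{-1/2}),\qquad h=\frac{\delta Vz^\T v+c^\T b}{k},\quad \phi=v^\T S-wh .
\end{equation}
The equations defining $(v,c)$ read
\begin{equation}\label{eq:normal}
Jv+\delta\E(Vzh)=e,\qquad \E(bh)=0 .
\end{equation}
In particular $\E_uh=\E\phi=0$. Since $\E(S\mid x)=0$, the asymptotic variance in the RS setup is
\[
\E\phi^2+\epsilon\E_uh^2=v^\T Jv+\E(kh^2)=e^\T v=e^\T(J+\Delta)^{-1}e .
\]

Next, $w\pi=\omega_1\pi-\delta V$. By \eqref{eq:normal}, $\E(y\phi)=\E(Vz^\T v)+\delta\E(Vh)=e_0$, and hence
\[
\E(\phi\mid y)=\frac{e_0(y-p)}{p(1-p)} .
\]
In the RS setup, $\Pn\E(\phi\mid y)$ is the linear term in the expansion of $e_0\log(n_1/n_0)$. In the OSS setup it is zero. In both setups, therefore, $e^\T(\hat\beta-\beta^*)$ has expansion \eqref{eq:exp} with $\phi$ replaced by $\phi-\E(\phi\mid y)$. This lowers the variance by $e^\T De$. The supervised estimator has the usual expansion with $\phi=e^\T J^{-1}S$ and $h=0$, for which again $\E(y\phi)=e_0$. This proves all the variance formulas.

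Finally, for $(\phi,h)$ in \eqref{eq:exp},
\[
\E(\omega_y\phi\mid x)+c^\T b=kh-w^2h=\epsilon wh,\qquad \E(S\phi)=Jv,\qquad \phi(1,x)-\phi(0,x)=z^\T v .
\]
Lemma~\ref{S:lower} gives the lower bound.

\subsection{Proof of Proposition \ref{pro:mono}}
By Lemma~\ref{S:scalar}(i), at every $x$,
\[
\frac{(s\delta)^2}{w_s(\epsilon+w_s)}\le\lambda_s^2\frac{\delta^2}{w(\epsilon+w)} .
\]
Multiplying by $(Vz^\T v-c^\T b)^2$, taking expectations and minimizing over $c$ proves (i).

For (ii), $v^\T\Delta v=0$ exactly when $Vz^\T v=c^\T b$ almost surely for some $c$. The map $v\mapsto Vz^\T v$ is injective, so the null space has dimension at most two. If $\Delta=0$, taking $z^\T v=1$ shows that $\pi$ satisfies a quadratic equation. The other coordinates show that $x$ is a function of $\pi$, and so $x$ takes two values. Conversely, on two points the components of $b$ span all functions. Under Assumption~\ref{a2}, rewrite $Vz^\T v=c^\T b$ as
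\[
\exp(\eta)z^\T v=\{c_0+c_1\exp(\eta)\}\{1+\exp(\eta)\}.
\]
Lemma~\ref{S:indep} gives $c=0$ and $v=0$. The variance comparisons follow from Proposition~\ref{pro:var}, $\Delta(p)=0$, and $\Delta(q)-\Delta(q_s)\succeq(1-\lambda_s^2)\Delta(q)$.

\subsection{Proof of Proposition \ref{pro:bound}}
If $q=p$, then $\Delta=0$ and $\Gamma=1$. Otherwise, take $c=0$ in \eqref{eq:R}. Equation \eqref{eq:dV} and Lemma~\ref{S:scalar}(ii) give $v^\T\Delta v\le(\Gamma-1)\E\{V(z^\T v)^2\}$, as required.

For sharpness, let $\pi^\dagger=(t^\dagger-\omega_0)/\delta\in(0,1)$. Give $\pi$ a non-degenerate distribution on finitely many points of $(0,1)$, with mean $p$ and an atom at $\pi^\dagger$. Let $x^{(1)}=\log\{\pi/(1-\pi)\}$, and let $x^{(2)}$ be the indicator of $\{\pi=\pi^\dagger\}$ times an independent symmetric sign. With $P_\ell(y=1\mid x)=\pi$, this is an ETM model satisfying Assumption~\ref{a1}, with $\theta^*=(0,1,0)^\T$. As $\E(x^{(2)}\mid x^{(1)})=0$, the off-diagonal entries of $J$ and $\Delta$ in the last row vanish, and $c=0$ is optimal for $v=(0,0,1)^\T$. Equality holds in Lemma~\ref{S:scalar}(ii) wherever $x^{(2)}\ne0$. The variance ratio for the last coefficient is thus $\Gamma$.

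\subsection{Proofs of Lemmas \ref{S:scalar}--\ref{S:lower}}
\subsubsection{Proof of Lemma \ref{S:scalar}}
We have $s/\lambda_s=s+(1-s)/\bar\omega\le1$ and $t\le\bar\omega$, which give (i). For (ii), rationalizing \eqref{eq:Gamma} gives $\epsilon\sqrt\Gamma=\sqrt{(\epsilon+\omega_0)(\epsilon+\omega_1)}-\sqrt{\omega_0\omega_1}$. Hence $\epsilon\Gamma+2\sqrt{\Gamma\omega_0\omega_1}=\epsilon+\omega_0+\omega_1$, and for all real $t$,
\[
(\Gamma-1)t(\epsilon+t)-(t-\omega_0)(\omega_1-t)=\big(\sqrt\Gamma\,t-\sqrt{\omega_0\omega_1}\big)^2 .
\]
The point $t=1$ is strictly between $\omega_0$ and $\omega_1$, so $\Gamma>1$. At $t^\dagger=\sqrt{\omega_0\omega_1/\Gamma}$ the right side vanishes. Thus $(t^\dagger-\omega_0)(\omega_1-t^\dagger)>0$, and $t^\dagger$ is interior.

\subsubsection{Proof of Lemma \ref{S:indep}}
The function is real analytic and vanishes on a set of positive Lebesgue measure, so it vanishes everywhere. On each line parallel to $\theta_1^*$, the three exponentials grow at distinct rates. Each $f_j$ is therefore zero on every such line.

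\subsubsection{Proof of Lemma \ref{S:cons}}
First, we confine the maximizers to a compact set. Let $u=-\log(\epsilon_n+w_{\theta,a})$ and $u_+=\max(u,0)$. Since
\[
u=\log\{1+\exp(z^\T\theta)\}-\log\{\epsilon_n+a_0+(\epsilon_n+a_1)\exp(z^\T\theta)\},
\]
the derivative of $u$ in $z^\T\theta$ is a difference of two numbers in $[0,1]$. So $u$ and $u_+$ are $|\theta|$-Lipschitz in $x$, whatever $a$ and $\epsilon_n$ are. Empirical measures with a finite first moment converge uniformly over $1$-Lipschitz functions \citep[Remark~6.5 and Theorem~6.9]{villani}. Together with the law of large numbers for $yz$, this shows that $\Pn l_\theta$, $\Pn u$ and $\Qm u_+$ differ from their means by $o_p(1)|\theta|$, uniformly in $(\theta,a)$.

Let $M_1=2/\min(\omega_0,\omega_1)$. For some constant $M_2$,
\[
\psi(\epsilon_n,w_{\theta,a})\ge\exp(u)\ge M_1u_+-M_2,\qquad M_1\E_uu_+\ge2\E u_+ .
\]
Also $\E l_\theta\le-\E\{\min(\pi,1-\pi)|z^\T\theta|\}\le-M_3|\theta|$ with $M_3>0$. Therefore, uniformly,
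\[
L_n(\theta,a)\le M_2-\{M_3-o_p(1)\}|\theta|-\E|u| .
\]
Moreover, $|u+\log\{\epsilon_n+\max(a_0,a_1)\}|\le|z^\T\theta|+\log2$, and $L_n(\theta^*,\omega)$ has a finite limit. Hence there is a constant $M$ such that, with probability tending to one, $L_n(\theta,a)\ge L_n(\theta^*,\omega)$ implies that $(\theta,a,\epsilon_n)$ lies in the compact set
\[
\mathcal K=\{(\theta,a,\epsilon'):\ |\theta|\le M,\ a_0,a_1,\epsilon'\ge0,\ M^{-1}\le\epsilon'+\max(a_0,a_1)\le M\}.
\]

Now regard $\epsilon_n$ as a further argument $\epsilon'$ of $L_n$. On $\mathcal K$, the labeled summand is continuous and bounded by a multiple of $|z|$. The unlabeled summand $-\psi$ is continuous with values in $[-\infty,0]$, and equals $-\infty$ at $a=0$. A maximizer therefore exists. The mean $L(\theta,a,\epsilon')$ of $L_n$ is upper semicontinuous. Wald's covering argument \citep[proof of Theorem~5.14]{vdv} gives $\sup L_n\le\sup L+o_p(1)$ over each compact subset of $\mathcal K$.

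It remains to identify the maximizer of $L$ at $\epsilon'=\epsilon$. The term $\E l_\theta$ is maximized only at $\theta^*$. The remainder is the expectation of $-\log(\epsilon+t)-w\psi(\epsilon,t)$ at $t=w_{\theta,a}$. This function has derivative $(w-t)/\{t(\epsilon+t)\}$, so it is maximized only at $t=w$. As $\pi$ is not constant, $(\theta^*,\omega)$ is the unique maximizer. By semicontinuity and compactness, the supremum of $L$ with $(\theta,a)$ outside any neighborhood of this point, and $\epsilon'$ close enough to $\epsilon$, is smaller than $L(\theta^*,\omega,\epsilon)$. Consistency follows.

\subsubsection{Proof of Lemma \ref{S:lower}}
We may assume $\sigma^2>0$. Let $g=\phi+c_y/\omega_y-\epsilon h$. The first condition in \eqref{eq:tangent} says that $\E_u(g\mid x)=0$. For small $t$, define $P_{u,t}$ by its marginal and conditional distributions, and then $P_{\ell,t}$, as follows:
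\[
\dif G_{u,t}\propto\{1+\tanh(t\epsilon h)\}\dif G_u,\qquad
P_{u,t}(y\mid x)\propto\exp(tg)P_u(y\mid x),\qquad
\dif P_{\ell,t}\propto\frac{\dif P_{u,t}}{\omega_y+tc_y}.
\]
This path satisfies label shift. It also satisfies the ETM model if $\phi(1,x)-\phi(0,x)$ is affine, since the log odds then change by an affine function.

The densities, relative to $G_u$ times counting measure, are bounded. Their logarithms have continuous derivatives in $t$, bounded by a multiple of $|z|$. Thus $P_{\ell,t}$ and $G_{u,t}$ are differentiable in quadratic mean \citep[Lemma~7.6]{vdv}, with scores $\epsilon h+g-c_y/\omega_y=\phi$ and $\epsilon h$. By \citet[Theorem~7.2]{vdv}, the log-likelihood ratio at $t/\sqrt n$ is
\[
t\sqrt n(\Pn\phi+\Qm h)-t^2\sigma^2/2+o_p(1).
\]
This includes $\epsilon=0$, where $G_{u,t}=G_u$ and $\sqrt n\,\Qm h=o_p(1)$. Implicit differentiation of the population logistic equation shows that $e^\T\theta$ has derivative $e^\T J^{-1}\E(S\phi)=\sigma^2$ along the path. The convolution theorem \citep{hajek} gives the bound $(\sigma^2)^2/\sigma^2=\sigma^2$.

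\section{Technical details for Section \ref{sec:known}}
\subsection{Preparation}
Let $\mathcal H$ be the space of square integrable functions of $x$ modulo constants, with
\[
\langle g,h\rangle=(1-p)\cov_0(g,h)+p\,\cov_1(g,h).
\]
We have $\|g\|^2=\var(g)-\cov(g,\pi)^2/\{p(1-p)\}$ and $\var(\pi)<p(1-p)$. Hence $\|g\|^2$ is equivalent to $\var(g)$, and $\mathcal H$ is a Hilbert space. Define bounded self-adjoint operators $A$, $\Pi$ and $B$ by
\[
\langle h,Ah\rangle=p\,\var_1(h),\qquad \langle h,\Pi h\rangle=(\E_1h-\E_0h)^2,\qquad \langle h,Bh\rangle=\var_u(h).
\]
Then $0\preceq A\preceq1$ and $\Pi\succeq0$, and neither depends on $q$. Let $W=\omega_0(1-A)+\omega_1A$, whose spectrum lies between $\omega_0$ and $\omega_1$. The variance formula for a mixture gives $B=W+q(1-q)\Pi$. Thus $B$ is invertible, as is
\begin{equation}\label{eq:M}
\mathcal M(q)=W^2+\epsilon B=W(\epsilon+W)+\epsilon p(1-p)\,\omega_0\omega_1\Pi .
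\end{equation}

\begin{lem}\label{S:variational}
For $v\in\bbR^{d+1}$ and $f=z^\T v$, $v^\T J_4v$ is the minimum of
\[
\Phi(g,f)=(1-p)\E_0g^2+p\,\E_1(g+f)^2+\tau\,\E_u(g+qrf/r_q)^2
\]
over square integrable $g$ with $\E_0g=\E_1(g+f)=0$.
\end{lem}

\begin{lem}\label{S:operator}
For $v\in\bbR^d$, let $f=x^\T v$ and $\xi=A(1-A)f$. Then
\[
v^\T\Avar(\tilde\beta_1)^{-1}v=\langle f,\xi\rangle,\qquad v^\T\Delta_4(q)v=\delta^2\langle\xi,\mathcal M(q)^{-1}\xi\rangle .
\]
\end{lem}

\subsection{Proof of Proposition \ref{pro:known}}
(i) If $v\ne0$, then $\langle f,\xi\rangle>0$ by Lemma~\ref{S:operator}, so $\xi\ne0$. Hence $\Delta_4\succ0$ whenever $\delta\neq0$. Apply Lemma~\ref{S:scalar}(i) on the spectrum of $W$, and also at $t=\omega_0$ and $t=\omega_1$. By \eqref{eq:M},
\[
\mathcal M(q_s)\succeq(s/\lambda_s)^2\mathcal M(q).
\]
Inversion reverses the order of positive operators, and $\xi$ does not depend on $q$. Therefore $\Delta_4(q_s)\preceq\lambda_s^2\Delta_4(q)$.

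Next, $\mathcal M(q)\succeq W(\epsilon+W)$ and $\delta^2A(1-A)=(W-\omega_0)(\omega_1-W)$. Lemma~\ref{S:scalar}(ii) gives
\[
v^\T\Delta_4v\le\big\langle f,\ \delta^2A^2(1-A)^2\{W(\epsilon+W)\}^{-1}f\big\rangle\le(\Gamma-1)\langle f,\xi\rangle ,
\]
which is the upper bound. In the model constructed for Proposition~\ref{pro:bound}, $f=x^{(2)}$ satisfies $\Pi f=0$ and $Af=\pi^\dagger f$, so both inequalities are equalities. Also $\langle x^{(1)},f\rangle=0$, so both information matrices for the slopes are diagonal. The variance ratio for the second slope is therefore $\Gamma$.

(ii) For binary $x$, the constraints in Lemma~\ref{S:variational} determine $g$. The functions $g$, $g+f$ and $g+qrf/r_q$ are then the scores of the three Bernoulli samples, and $J_4$ is their Fisher information for $\beta$ divided by $n$. In terms of the means $(\nu_0,\nu_1)$ of $G_0$ and $G_1$, this information is
\[
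\frac94\begin{pmatrix}1&0\\0&1\end{pmatrix}+\frac{9\tau}{(1+q)(2-q)}\binom{1-q}{q}\,(1-q,\ q),
\]
where the first term comes from the labeled data. The gradient of $\beta_0=\log\{(1-\nu_1)/(1-\nu_0)\}$ is $(3/2,-3)^\T$. The Sherman--Morrison formula gives the stated difference.

\subsection{Proofs of Lemmas \ref{S:variational} and \ref{S:operator}}
\subsubsection{Proof of Lemma \ref{S:variational}}
All integrals are with respect to $G_0$. Use the identity
\[
(1-\rho)g^2+\rho r(g+f)^2=r_\rho(g+\rho rf/r_\rho)^2+\rho(1-\rho)rf^2/r_\rho,
\]
first with $\rho=q$ and then with $\rho=\alpha$. With $k=g+\alpha rf/r_\alpha$, we obtain
\[
\Phi=(1+\tau)\left\{\int r_\alpha k^2+\alpha(1-\alpha)\int\frac{rf^2}{r_\alpha}\right\}-\tau q(1-q)\int\frac{rf^2}{r_q}.
\]
The constraints are equivalent to $\int r_\alpha k=0$ and $\int(r-1)k=-\mu^\T v$. By the Cauchy--Schwarz inequality, $\int r_\alpha k^2\ge(\mu^\T v)^2/\chi$. Equality holds at $k=-(\mu^\T v/\chi)(r-1)/r_\alpha$, which satisfies both constraints. This gives \eqref{eq:J4}.

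\subsubsection{Proof of Lemma \ref{S:operator}}
The inverse of the slope block of $J_4^{-1}$ is obtained by minimizing the quadratic form of $J_4$ over the intercept. For each $g\in\mathcal H$, exactly one representative of $g$ and one intercept satisfy the constraints in Lemma~\ref{S:variational}. With these choices understood, we minimize $\Phi$ freely over $g\in\mathcal H$.

Put $k=g+Af$. The labeled part of $\Phi$ is
\[
\langle g,(1-A)g\rangle+\langle g+f,A(g+f)\rangle=\|k\|^2+\langle f,\xi\rangle .
\]
Its minimum is $\langle f,\xi\rangle$. It can also be written as
\[
\min_{g,v_0}\E\{g+y(v_0+x^\T v)\}^2=\min_{v_0}\E\{V(v_0+x^\T v)^2\},
\]
which proves the first formula.

Let $\sigma=g+qrf/r_q$. Then $\E_u\sigma=0$, and for every $h$,
\[
\E_u(h\sigma)=(1-q)\E_0(hg)+q\,\E_1\{h(g+f)\}=\langle h,Wg+\omega_1Af\rangle=\langle h,Wk+\delta\xi\rangle .
\]
Thus $B\sigma=Wk+\delta\xi$, and
\[
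v^\T\Delta_4v=\min_{k\in\mathcal H}\left\{\|k\|^2+\big\langle Wk+\delta\xi,(\epsilon B)^{-1}(Wk+\delta\xi)\big\rangle\right\}.
\]
Let $h=\delta\mathcal M(q)^{-1}\xi$. At $k=-Wh$ we have $Wk+\delta\xi=\epsilon Bh$, so the gradient of this convex function vanishes. Its value there is $\langle h,\mathcal M(q)h\rangle$, which is the second formula.

\section{Technical details for Section \ref{sec:mis}}
\subsection{Preparation}
We first check that the estimator is well defined in the limit. The equation defining $\theta^*$ gives $\cov(y,\eta)=\cov(\pi,\eta)>0$. Hence $\E_1\eta>\E_0\eta$. Since $H$ contains $z$, the matrix $K$ has rank two. The standard expansion of the logistic estimator is $\tilde\theta-\theta^*=J^{-1}\Pn S+o_p(n^{-1/2})$, and the delta method gives $\tilde q-q=O_p(n^{-1/2})$.

Suppose that $\kappa z^\T v+c\pi+Vz^\T v'=0$ almost surely, with $c\in\bbR$. Multiply by $\{1+\exp(\eta)\}^2$ and apply Lemma~\ref{S:indep}. The coefficients of $1$, $\exp(2\eta)$ and $\exp(\eta)$ give in turn $v=0$, $c=0$ and $v'=0$. Thus $\Omega\succ0$. From the definition of $\Lambda$,
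\[
\Lambda K=0,\qquad \Lambda\Omega\Lambda=\Lambda\succeq0 .
\]

\subsection{Proof of Proposition \ref{pro:safe}}
Let $H(\theta,a,\epsilon')$ denote $H$ with $(\theta^*,\omega,\epsilon)$ replaced by $(\theta,a,\epsilon')$. Keeping the true weights $\omega_y$, define
\[
Z_n(\theta,a,\epsilon')=\Qm H(\theta,a,\epsilon')-\Pn\{\omega_yH(\theta,a,\epsilon')\}.
\]
Because $\Pn(\omega_y\tilde H)=\tilde K(\omega_0,\omega_1)^\T$ and $\tilde\Lambda\tilde K=0$, we have exactly
\[
\check\theta-\tilde\theta=\tilde J^{-1}\tilde C^\T\tilde\Lambda\,Z_n(\tilde\theta,\tilde\omega,\epsilon_n),
\]
where $\tilde\omega$ is $\omega$ evaluated at $(n_1/n,\tilde q)$.

Near the true values, $H$ is bounded by a multiple of $|z|$. Its derivative in $(\theta,a)$ is continuous and bounded by a multiple of $|z|^2$. By the uniform law of large numbers, the estimated matrices are consistent. Label shift makes $Z_n$ and its derivative have mean zero at every argument, so the derivative is uniformly $o_p(1)$. Replacing $(\tilde\theta,\tilde\omega)$ by $(\theta^*,\omega)$ therefore changes $Z_n$ by $o_p(n^{-1/2})$. Then replacing $\epsilon_n$ by $\epsilon$ changes it by a term with mean zero and variance $o(1/n)$. For $e\in\bbR^{d+1}$ and $v=J^{-1}e$, we obtain
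\begin{equation}\label{eq:exp2}
e^\T(\check\theta-\theta^*)=\Pn\phi+\Qm h+o_p(n^{-1/2}),\qquad h=H^\T\Lambda Cv,\quad\phi=v^\T S-\omega_yh .
\end{equation}
Since $\Lambda K=0$, we have $\E(h\mid y)=0$, so centering within classes does not affect the terms involving $h$. In either setup, the asymptotic variance of \eqref{eq:exp2} is that of $e^\T\tilde\theta$ plus
\[
-2\E(\omega_yh\,S^\T v)+\E\{\omega_y(\omega_y+\epsilon)h^2\}=-2v^\T C^\T\Lambda Cv+v^\T C^\T\Lambda\Omega\Lambda Cv=-v^\T C^\T\Lambda Cv .
\]

\subsection{Proof of Proposition \ref{pro:price}}
(i) Under the ETM model, $\Omega=\E(\kappa HH^\T)$, $C=\delta\E(VHz^\T)$ and $K=\E(Hb^\T)$. The components of $Vz/\kappa$ and $b/\kappa$ lie in the span of $H$, because $(1-\pi)/\kappa$ is a combination of $1$ and $\pi/\kappa$. Hence $H^\T\Omega^{-1}C=\delta Vz^\T/\kappa$ and $H^\T\Omega^{-1}K=b^\T/\kappa$. The function $h$ in \eqref{eq:exp2} therefore satisfies
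\[
\kappa h=\delta Vz^\T v+c^\T b\quad\text{for some }c\in\bbR^2,\qquad \E(bh)=0 .
\]
These are the normal equations for \eqref{eq:R} with $k=\kappa$. Thus $v^\T C^\T\Lambda Cv=\E(\kappa h^2)=v^\T\Delta^\circ v$, which gives the variance formula. Moreover,
\[
\E(\omega_y\phi\mid x)+c^\T b=\{\kappa-\E(\omega_y^2\mid x)\}h=\epsilon wh,\qquad e^\T J^{-1}\E(S\phi)=v^\T(J-\Delta^\circ)v .
\]
The last expression is the variance of \eqref{eq:exp2}, so Lemma~\ref{S:lower} gives the lower bound. Lemma~\ref{S:scalar}(i) at $t=\omega_0,\omega_1$ shows that $\kappa$ at $q_s$ is at least $(s/\lambda_s)^2$ times $\kappa$ at $q$. This gives monotonicity. Positive definiteness follows from Proposition~\ref{pro:mono}(ii), since the null space of $R(k)$ does not depend on $k$.

(ii) We have $\kappa=w(\epsilon+w)+\delta^2V\le\Gamma w(\epsilon+w)$, by \eqref{eq:dV} and Lemma~\ref{S:scalar}(ii). Hence $\Delta^\circ\succeq\Delta/\Gamma$. After multiplication on both sides by $J^{1/2}$, the two claims follow from
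\[
t\ge1-\frac1{1+t},\qquad 1-\frac t\Gamma\le\frac{(1+\Gamma)^2}{4\Gamma}\,\frac1{1+t},
\]
applied to the eigenvalues $t\ge0$ of $J^{-1/2}\Delta J^{-1/2}$. The second inequality is $(1+t)(\Gamma-t)\le(1+\Gamma)^2/4$, as in the usual proof of the Kantorovich inequality.

(iii) Let $\zeta/V$ be bounded and $\E(\zeta z)=0$. For large $n$, $\pi+\zeta/\sqrt n$ is a probability, and $p$ and $\theta^*$ are unchanged. The likelihood ratios of a labeled and an unlabeled observation are
\[
1+\frac{(y-\pi)\zeta}{\sqrt n\,V}\qquad\text{and}\qquad 1+\frac{\delta\zeta}{\sqrt n\,w}.
\]
As $m/n$ converges, Le Cam's third lemma applies \citep[Example~6.7]{vdv}. For an estimator with expansion $\Pn\phi+\Qm h$, the limit law is shifted by
\[
\E\big[\zeta\{\phi(1,x)-\phi(0,x)+\delta h\}\big].
\]
For $\tilde\theta$, and for $\check\theta$ by \eqref{eq:exp2}, the expression in braces is $z^\T v$ and the shift is zero. For $\hat\theta$, the shift is $\delta\E(\zeta h)$ with $h$ from \eqref{eq:exp}.

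This $h$ is not almost surely affine. If it were, multiply $w(\epsilon+w)h=\delta Vz^\T v+c^\T b$ by $\{1+\exp(\eta)\}^2$. By Lemma~\ref{S:indep}, the coefficient of $1$ gives $\omega_0(\epsilon+\omega_0)h=c_0$, so $h$ is constant. Then $h=0$ by \eqref{eq:normal}. Hence $v^\T\Delta v=0$ and $v=0$, contradicting $e\ne0$.

It follows that $Z=(z^\T,h)^\T$ has linearly independent components. For the bounded vector $\bar Z=Z/(1+|Z|)$, the matrix $\E(VZ\bar Z^\T)$ is positive definite. We can therefore choose $a\in\bbR^{d+2}$ so that $\zeta=V\bar Z^\T a$ satisfies $\E(\zeta z)=0$ and $\delta\E(\zeta h)=t$.

\end{document}
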